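# Continuous-time marginal structural models without a likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a continuous-time marginal structural model are the likelihood ratio between a hypothetical trial and an observational study. When the treatment is a continuously varying dose, this ratio often does not exist. A prescribed dose schedule is singular with respect to the observational measure, and so is a randomized trial that changes the volatility of the dose. We show that the outcomes of such trials can still be estimated at polynomial rates, and we determine the exponents. The patient is a jump process of bounded rate, with arbitrary hidden state and memory, whose transitions respond to the current dose. If the response is Hölder continuous of order $s\le1$, the minimax rate for the effect of a prescribed schedule is $n^{-s/(2s+3)+o(1)}$. For a randomized trial no continuity is needed, and the rate is $n^{-1/3+o(1)}$. This is also the minimax rate for the slope of a two-parameter marginal structural model when the volatility of the dose depends on the covariates. Both rates are attained by signed weights that do not involve the dynamics of the patient.

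## 1. Introduction

Think of a patient who receives a drug through an infusion pump. The dose is adjusted continually in response to the patient's condition, and it changes that condition in return. From the records of $n$ such patients, we want to know what the risk of some event would have been if the dose had followed a prescribed schedule, or had been randomized.

The standard tool for such questions is the marginal structural model [10], which is fitted by weighting the patients. Røysland [11] showed that in continuous time the weight is a Girsanov likelihood ratio between two measures on one space, one for the observational study and one for the hypothetical trial. Later work has treated estimated weights [13], graphical identification [12], efficient estimation [15], marked point processes [14] and general treatment processes [18]. This theory relies on positivity, which in the martingale formulation means that the trial measure is absolutely continuous with respect to the observational measure.

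Suppose now that the observed dose is an Itô process. An absolutely continuous change of measure can alter its drift, but not its quadratic variation. Positivity therefore fails in two cases of central interest. A prescribed schedule has no quadratic variation, so it has no likelihood ratio. And if unstable patients receive more volatile doses, this confounding survives every absolutely continuous change of measure.

One could discretize time and smooth. A single dose gives a one-dimensional smoothing problem [7], but the exponent of the rate deteriorates with the number of dosing times unless a Markov state is observed [6]. In the limit one faces regression on a Brownian covariate, where Hölder continuity in the path yields no polynomial rate [8].

We will use a different kind of structure, which is familiar from event history analysis: the patient changes state by jumps, at a bounded rate. The state may be hidden and may remember its whole past, so the observed intensities can depend on the entire dose history. Under this assumption we prove three results.

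1. The risk under a prescribed schedule, which may react to the covariates, has minimax rate $n^{-s/(2s+3)+o(1)}$ when the transitions are Hölder continuous of order $s\le 1$ in the dose (Theorem 2).
2. The risk in a randomized trial with a different volatility has minimax rate $n^{-1/3+o(1)}$, with no continuity assumption (Theorem 4).
3. When the volatility is confounded, even the slope of a two-parameter marginal structural model has minimax rate $n^{-1/3+o(1)}$ (Theorem 5).

As far as we know, these are the first polynomial rates for singular interventions on a diffusing treatment that require neither an observed Markov state nor a parametric model of the patient.

The idea is that such a patient reads the dose at only finitely many times. We do not know these times, but they are random. A weight therefore only has to give the dose nearly the right finite-dimensional distributions at most sets of times. Signed weights can do this with a polynomially bounded variance.

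The closest probabilistic work is that of Föllmer, Wu and Yor [5], who construct measures other than Wiener measure with the same marginals up to a given order. We also borrow the truncation rule of sparse grids [16], the idea of splitting a Gaussian process into independent pieces of finite range [2], and the linear bound on the number of well-separated pairs [3].

## 2. Models of dosing studies

### 2.1. Hidden states and observable events

A patient is followed on $[0,1]$ and receives the dose $A_t$ at time $t$. Fix $\Lambda>0$ and an integer $d\ge1$. The patient has a state $U_t$ in a standard Borel space. At baseline a pair $(U_0,L_0)$ is drawn, and only the covariate $L_0$ is observed.

The state can change only at the *epochs* of a Poisson process of rate $\Lambda$. At an epoch $t$, a new state and a mark $m\in\{0,\dots,d\}$ are drawn from a probability kernel
$$\kappa(t,A_t,U_{t-};\,\cdot\,).$$
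A mark $m\ge1$ is a jump of an observed counting process $N^m$. An epoch with mark $0$ is not observed. By adding idle epochs, any jump dynamics of total rate at most $\Lambda$ can be put in this form.

We write $L=(L_0,N^1,\dots,N^d)$, and we let $D$ be the indicator that $N^1$ jumps. This is the event of interest.

We call the state space, the baseline law and $\kappa$ together a *biology*. Let $\mathcal B$ be the class of all biologies. For fixed $s\in(0,1]$ and $H>0$, let $\mathcal B_s$ be the class of those for which, in total variation norm,
$$\|\kappa(t,x,u;\cdot)-\kappa(t,x',u;\cdot)\|\le H|x-x'|^s. \tag{2.1}$$
Nothing beyond measurability is assumed in $t$ or $u$.

### 2.2. The observational measure

Under the observational measure $P$,
$$dA_t=\mu_t(A,L)\,dt+\sigma_t(L)\,dB_t,\qquad A_0=0,$$
where $B$ is a Brownian motion in the full filtration. The drift $\mu$ is a predictable functional of $(A,L)$, and the volatility $\sigma$ is a predictable functional of $L$. Neither depends on the hidden state, so there are no unmeasured confounders. We assume that $|\mu|\le1/c_0$ and $c_0\le\sigma\le1$ for some $c_0>0$.

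We observe $n$ independent copies of $(A,L)$. The dose may be measured on any fixed scale, for instance as a log ratio to its baseline value. If dosing stops at the event, we continue it by simulation.

### 2.3. Trial measures

A trial keeps the biology and replaces the dosing rule by
$$dA_t=\tilde\mu_t(L)\,dt+\tilde\sigma_t(L)\,dB_t,$$
where $\tilde\mu$ and $\tilde\sigma$ are predictable functionals of $L$ and $|\tilde\mu|\le1/c_0$. Call its law $\tilde P$. The case $\tilde\sigma=0$ is a *prescribed schedule*.

Put $X_t=A_t-\int_0^t\tilde\mu_u\,du$. Let $P^0$ be the intermediate measure with drift $\tilde\mu$ and volatility $\sigma$. By Girsanov's theorem,
$$R:=\frac{dP^0}{dP}=\exp\Big(\int_0^1\frac{\tilde\mu_t-\mu_t}{\sigma_t^2}\,dX_t+\frac12\int_0^1\frac{(\tilde\mu_t-\mu_t)^2}{\sigma_t^2}\,dt\Big).$$
This is the part of the problem that a likelihood ratio solves. It remains to pass from $P^0$ to $\tilde P$.

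Let $\Delta_k=\{0<t_1<\dots<t_k<1\}$. A baseline value $l_0$, epochs $\mathbf t\in\Delta_k$ and marks $\mathbf m$ determine a path $l$ of $L$. Let $q(x)=q(l_0,\mathbf t,\mathbf m;x)$ be the probability, given $L_0=l_0$, that the biology produces the marks $\mathbf m$ when the dose at $t_j$ is $\int_0^{t_j}\tilde\mu_u(l)\,du+x_j$. Let $G_l$ be the law of $\int_0^\cdot\sigma_u(l)\,dB_u$ with $l$ held fixed, and let $\pi$ be the law of $L_0$. Then
$$E^0F(X,L)=\sum_{k\ge0}e^{-\Lambda}\Lambda^k\int\pi(dl_0)\int_{\Delta_k}d\mathbf t\,\sum_{\mathbf m}\int G_l(dx)\,q(x_{t_1},\dots,x_{t_k})\,F(x,l). \tag{2.2}$$
To see this, condition on the epochs and generate in turn the dose on $(t_{j-1},t_j]$ and the transition at $t_j$. Predictability ensures that the laws of the dose segments multiply to $G_l$.

The same formula holds for $\tilde P$, with $\tilde\sigma$ in place of $\sigma$. Note that $0\le q\le1$ and that the sum over $\mathbf m$ has $(d+1)^k$ terms.

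### 2.4. Weighted averages

A *weight* $W$ is a function of $(X,L)$ and possibly of independent simulated variables. It may be negative. For an observable $Y$ with $|Y|\le1$, we estimate $\tilde EY$ by
$$\hat\theta=\frac1n\sum_{i=1}^nR_iW_iY_i. \tag{2.3}$$
Throughout, $\eta>0$ is arbitrarily small. The constants $c$ and $C$ may depend on $\eta$ and on the fixed quantities of the model, but not on the biology, on $n$ or on the tuning parameter $h$ below.

**Lemma 1.** *We have*
$$E|\hat\theta-E^0[WY]|\le Cn^{-1/2+\eta}(E^0W^2)^{1/2}.$$
*This remains true if $\mu$ is replaced in $R$ by an estimate $\hat\mu$ from an independent sample, provided that $|\hat\mu|\le1/c_0$ and $E\|\hat\mu-\mu\|_\infty\le Cn^{-1/2}$.*

*Proof.* Condition on $\hat\mu$, and let $\hat R$ be the resulting version of $R$. All positive and negative powers of $R$ and $\hat R$ have bounded $P^0$-means. For $1<p<2$, Hölder's inequality therefore gives
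$$E|\hat RW|^p=E^0[R^{-1}\hat R^p|W|^p]\le C(E^0W^2)^{p/2}.$$
Independent centred variables satisfy $E|\sum Z_i|^p\le2\sum E|Z_i|^p$ [1]. Taking $p$ close to $2$ bounds the deviation of $\hat\theta$ from its mean $E^0[(\hat R/R)WY]$.

Under $P^0$, $\log(\hat R/R)$ is a Brownian integral plus a time integral, both with integrands bounded by $C\|\hat\mu-\mu\|_\infty$. Hence $E^0(\hat R/R-1)^2\le C\|\hat\mu-\mu\|_\infty^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 2.5. Test biologies

Our lower bounds use the following biologies. Assign each epoch at random to one of four streams. These are independent Poisson processes of rate $\lambda=\Lambda/4$.

- Stream 1 may produce marks in $\{2,\dots,d\}$ on $[0,1/2]$, without regard to the dose.
- Streams 2 and 3 are unobserved. What they read on $[0,1/2]$ is used to toss a hidden coin.
- If the coin shows heads, the event occurs at the first epoch of stream 4 after time $1/2$.

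Let $p$ be the probability of heads given $(A,L)$ on $[0,1/2]$. Under any dosing rule, the mean of $D$ is $1-e^{-\lambda/2}$ times the mean of $p$.

Consider two test biologies that differ only in the coin, with $p,p'\in[1/4,3/4]$. In both, the observation is the same randomized function of the coin and the history of $(A,L)$ up to time $1/2$. So the Kullback–Leibler divergence for one patient is at most $CE(p-p')^2$. The two-point method [17, Theorem 2.2] then gives the following principle.

> If $E(p-p')^2\le C/n$ and the target differs by $\Delta$ between the two biologies, then every estimator has mean absolute error at least $c\Delta$ under one of them.

## 3. Prescribed dose schedules

### 3.1. Signed weights built from local time

We first construct weights that make a Brownian motion look like the zero path to anyone who reads it at finitely many random times. Put $\omega(x)=\min(|x|^s,1)$.

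**Theorem 1.** *Let $B$ be a standard Brownian motion and let $\Theta>0$. For each $h\in(0,1]$ there is a functional $W_h$ of $B$ on $[0,2]$ such that $EW_h=1$, $(EW_h^2)^{1/2}\le Ch^{-3/4-\eta}$, and*
$$\sum_{k\ge1}\Theta^k\int_{\Delta_k}E\Big[\,\big|E(W_h\mid B_{t_1},\dots,B_{t_k})\big|\prod_{j=1}^k\omega(B_{t_j})\Big]d\mathbf t\le Ch^{s/2-\eta}. \tag{3.1}$$

*Proof.* We may assume that $\eta<s/2$. We will expand the zero path as a signed series of concatenated Brownian bridges, and then truncate the series.

*Step 1: an algebra of path measures.* A *family* $\nu=(\nu_w)_{0<w\le2}$ is a measurable collection of signed measures of uniformly bounded variation, where $\nu_w$ lives on the continuous paths on $[0,w]$ that vanish at both ends. Define the associative product
$$(\nu*\nu')_w=\int_0^w\nu_u\circ\nu'_{w-u}\,du,$$
where $\circ$ is the image of the product measure under concatenation of paths.

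Let $\nu_{w,\mathbf t}$ be the marginal of $\nu_w$ at the times $\mathbf t$. For $a\ge0$ put
$$\|\nu\|_a=\int_0^2e^{-aw}\sum_{k\ge0}\Theta^k\int_{0<t_1<\dots<t_k<w}\int\prod_{j=1}^k\omega(x_j)\,|\nu_{w,\mathbf t}|(dx)\,d\mathbf t\,dw,$$
where the term $k=0$ is the absolute value of the total mass of $\nu_w$. These seminorms are equivalent, and we write $\|\cdot\|=\|\cdot\|_0$. A marginal of $\nu_u\circ\nu'_{w-u}$ is the product of the marginals at the times before and after $u$. Hence
$$\|\nu*\nu'\|_a\le\|\nu\|_a\|\nu'\|_a.$$
Limits will be taken in the resulting Banach algebra.

Let $\mathsf B_w$ be the law of the Brownian bridge of length $w$, and let $\mathsf Z_w$ be the point mass at the zero path. For a bounded function $f$, write $\mathsf B[f]=(f(w)\mathsf B_w)_w$, and define $\mathsf Z[f]$ in the same way. Then $\mathsf Z[f]*\mathsf Z[g]=\mathsf Z[f*g]$. Since $\omega(0)=0$, and since $\omega$ has mean at most $w^{s/2}$ under each one-time marginal of $\mathsf B_w$,
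$$\|\mathsf B[f]-\mathsf Z[f]\|\le C\int_0^2|f(w)|\,w^{1+s/2}\,dw. \tag{3.2}$$

*Step 2: a Volterra equation for the zero path.* Fix a smooth probability density $\Psi$ with compact support in $(0,1)$. Put $\Psi_h=h^{-1}\Psi(\cdot/h)$ and
$$K^h=\mathsf B[\Psi_h]-\mathsf B[\Psi_h']*\mathsf B.$$
Each $K^h_w$ has total mass zero. Since $\mathsf Z[\Psi_h']*\mathsf Z=\mathsf Z[\Psi_h]$, the bound (3.2) gives
$$K^h=-\mathsf Z[\Psi_h']*(\mathsf B-\mathsf Z)+O(h^{s/2}) \tag{3.3}$$
in the seminorm. We claim that
$$\|K^h-K^{h/2}\|\le Ch^{s/2}. \tag{3.4}$$

Put $\chi=\Psi_h'-\Psi_{h/2}'$. It is supported in $(0,h)$, it is bounded by $Ch^{-2}$, and $\int\chi(r)\,dr=\int r\chi(r)\,dr=0$. By (3.3), it suffices to estimate $\mathsf Z[\chi]*(\mathsf B-\mathsf Z)$, which has total mass zero.

Let $p_u$ be the $N(0,u)$ density. On the set where all $x_j\ne0$, the marginal of this family at $(w,\mathbf t)$ has the density
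$$(\chi*f)(t_1)\;\prod_{j=2}^kp_{t_j-t_{j-1}}(x_j-x_{j-1})\;p_{w-t_k}(x_k),$$
where $v=w-t_1$ and
$$f(u)=I(u>0)\,p_u(x_1)\sqrt{2\pi(u+v)}.$$
Bound $\omega(x_j)$ by $1$ for $j\ge2$. Integrating over $x_2,\dots,x_k$ leaves the factor $p_v(x_1)\le v^{-1/2}$. Integrating over $t_2,\dots,t_k$ and summing over $k$ gives a constant. Thus
$$\|\mathsf Z[\chi]*(\mathsf B-\mathsf Z)\|\le C\int_0^2v^{-1/2}\int_0^2\int|x_1|^s\,|(\chi*f)(t_1)|\,dx_1\,dt_1\,dv. \tag{3.5}$$
By Gaussian scaling, uniformly for $u,v\in(0,2]$,
$$\int|x_1|^s|f(u)|\,dx_1\le Cu^{s/2},\qquad\int|x_1|^s|f''(u)|\,dx_1\le Cu^{s/2-2}.$$
For $t_1\le2h$, the inner integral in (3.5) is therefore at most $Ch^{s/2-1}$. For $t_1>2h$, Taylor's formula and the two vanishing moments of $\chi$ bound it by $Ch\,t_1^{s/2-2}$. Each range contributes at most $Ch^{s/2}$, which proves (3.4).

Next, (3.3) gives
$$\mathsf Z*K^h=-\mathsf Z[\Psi_h]*(\mathsf B-\mathsf Z)+O(h^{s/2}).$$
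The distance from $\mathsf Z[\Psi_h]*(\mathsf B-\mathsf Z)$ to $\mathsf B-\mathsf Z$ is bounded by the right side of (3.5) with $\Psi_h*f-f$ in place of $\chi*f$. This tends to zero, because translation is continuous in $L^1$. So $\mathsf Z*K^h\to\mathsf Z-\mathsf B$ as $h\to0$.

Put $K_0=K^1$ and $K_\ell=K^{2^{-\ell}}-K^{2^{1-\ell}}$ for $\ell\ge1$. We have shown that
$$\|K_\ell\|\le C2^{-\ell s/2},\qquad\mathsf Z=\mathsf B+\mathsf Z*\sum_{\ell\ge0}K_\ell.$$
By dominated convergence, $\sum_\ell\|K_\ell\|_a<1$ for large $a$. Iterating the equation gives
$$\mathsf Z=\sum_{j\ge0}\ \sum_{\ell_1,\dots,\ell_j\ge0}\mathsf B*K_{\ell_1}*\dots*K_{\ell_j}. \tag{3.6}$$

*Step 3: densities of the terms.* Let $S$ be the local time of $B$ at zero. We use the following standard facts [4, 9].

- $S_h$ has the law of $|B_h|$.
- $E(dS_v\mid\mathcal F_y)=p_{v-y}(B_y)\,dv$ for $v>y$.
- $E\int F_v\,dS_v=\int p_v(0)\,\mathsf B_v(F_v)\,dv$ for predictable $F\ge0$.
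- Inside $E\int\cdot\,dS_u$, the path after $u$ can be treated as an independent Brownian motion started at zero. This is the strong Markov property at the inverse local times.

For a predictable process $V$, put $[V]^2=E\int_0^2V_v^2\,dS_v$. Say that $V$ *represents* $\nu$ if $[V]<\infty$ and
$$E\int_0^2V_vF_v\,dS_v=\int_0^2\nu_v(F_v)\,dv$$
for all bounded predictable $F$. The process $\sqrt{2\pi v}$ represents $\mathsf B$. By the last two facts and Fubini's theorem, if $V$ represents $\nu$, then
$$(T_fV)_v=\int_0^vV_u\,f(v-u)\sqrt{2\pi(v-u)}\,dS_u$$
represents $\nu*\mathsf B[f]$; the finiteness of $[T_fV]$ follows from (3.9) below. Hence $T_{\Psi_h}V-T_1T_{\Psi_h'}V$ represents $\nu*K^h$. We claim that
$$[T_{\Psi_h}V-T_1T_{\Psi_h'}V]\le Ch^{-3/4}[V]. \tag{3.7}$$

For any process $F$, any $\theta>0$ and any interval $J$ with right endpoint $b$, the Cauchy–Schwarz inequality gives
$$\Big(\int_J|F_u|\,dS_u\Big)^2\le\theta\int_JF_u^2\,e^{(S_b-S_u)/\theta}\,dS_u. \tag{3.8}$$
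Take $\theta=1$ and $J=[0,v]$, and integrate with respect to $dS_v$. This gives
$$E\int_0^2\Big(\int_0^v|V_u|\,dS_u\Big)^2dS_v\le E\int_0^2V_u^2e^{S_2-S_u}\,dS_u\le C[V]^2. \tag{3.9}$$
Since $\Psi_h(w)\sqrt w\le Ch^{-1/2}$, we obtain $[T_{\Psi_h}V]\le Ch^{-1/2}[V]$.

The other term requires cancellation. For $y\le2$ put
$$M_y=\int_0^y(T_{\Psi_h'}V)_v\,dS_v=\int_0^yV_u\,\xi_{u,y}\,dS_u,\qquad\xi_{u,y}=\int_u^y\Psi_h'(v-u)\sqrt{2\pi(v-u)}\,dS_v.$$
We have $|\xi_{u,y}|\le Ch^{-3/2}(S_{u+h}-S_u)$. If $u\le y-h$, then $\xi_{u,y}$ depends only on the path over $[u,u+h]$, and its mean for a path started at zero is $\int\Psi_h'=0$.

Let $Z_i$ be the contribution to $M_y$ from $u\in J_i=(y-(i+1)h,\,y-ih]\cap[0,y]$, for $i\ge0$. By (3.8) with $\theta=\sqrt h$,
$$EZ_i^2\le Ch^{-3}\sqrt h\;E\big[S_h^2e^{S_h/\sqrt h}\big]\;E\int_{J_i}V_u^2\,dS_u\le Ch^{-3/2}E\int_{J_i}V_u^2\,dS_u.$$
For $i\ge1$, the variable $Z_i$ has mean zero given the history at the left end of $J_i$, and it is determined at time $y-(i-1)h$. So $Z_i$ and $Z_{i'}$ are orthogonal when $i,i'\ge1$ and $|i-i'|\ge2$. It follows that $EM_y^2\le Ch^{-3/2}[V]^2$.

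Integration by parts and the Cauchy–Schwarz inequality give
$$(T_1T_{\Psi_h'}V)_v^2=\frac\pi2\Big(\int_0^v\frac{M_y\,dy}{\sqrt{v-y}}\Big)^2\le C\int_0^vM_y^2\,(v-y)^{-1/4}\,dy.$$
Moreover,
$$E\Big(\int_y^2(v-y)^{-1/4}\,dS_v\,\Big|\,\mathcal F_y\Big)\le\int_y^2(v-y)^{-3/4}\,dv\le C.$$
Thus $[T_1T_{\Psi_h'}V]^2\le C\int_0^2EM_y^2\,dy$, and (3.7) follows.

Consequently, for some constant $C_1$, the general term of (3.6) is represented by a process $V$ with $[V]\le C\prod_{i=1}^jC_12^{3\ell_i/4}$.

*Step 4: truncation.* Choose $\ell_*$ so large that
$$\s_1:=\sum_{\ell\ge0}C_12^{3\ell/4}\,2^{-(3/4+\eta)(\ell+\ell_*)}\le\tfrac12.$$
Then choose $a$ so large that
$$\s_2:=\sum_{\ell\ge0}2^{(s/2-\eta)(\ell+\ell_*)}\|K_\ell\|_a\le\tfrac12,$$
which is possible by dominated convergence.

Let $\nu$ be the finite sum of those terms in (3.6) for which $\prod_i2^{\ell_i+\ell_*}\le1/h$, and let $V$ represent it. Then
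$$[V]\le Ch^{-3/4-\eta}\sum_j\s_1^j,\qquad\|\nu-\mathsf Z\|_a\le Ch^{s/2-\eta}\sum_j\s_2^j.$$
Define $W_h=\int_1^2V_v\,dS_v$. By (3.8), $EW_h^2\le C[V]^2$. For every bounded functional $F$ of $B$ on $[0,1]$, we have
$$E[W_hF]=\int_1^2\nu_w(F)\,dw.$$
Each $\nu_w$ has mass one, so $EW_h=1$. The left side of (3.1) is at most $e^{2a}\|\nu-\mathsf Z\|_a$. ∎

### 3.2. The minimax rate

**Theorem 2.** *Let $\tilde\sigma=0$. There is a weight, not depending on the biology, for which the estimator (2.3) satisfies*
$$\sup_{\mathcal B_s}E|\hat\theta-\tilde EY|\le Cn^{-s/(2s+3)+\eta}$$
*for every function $Y$ of $L$ with $|Y|\le1$. Conversely, for any given $\mu$, $\sigma$ and $\tilde\mu$, every estimator $T_n$ satisfies*
$$\sup_{\mathcal B_s}E|T_n-\tilde ED|\ge cn^{-s/(2s+3)}.$$

*Proof.* Run $X$ on the clock of its own quadratic variation, and continue the resulting path up to time $2$ with a simulated Brownian motion. Under each $G_l$ this gives a standard Brownian motion $B$. Let $W=W_h(B)$. By (2.2), $E^0W^2\le CEW_h^2$.

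To bound the bias, fix $l_0$ and $\mathbf m$ in (2.2), and put $\tau_j=\int_0^{t_j}\sigma_u^2(l)\,du$. We have to compare $E[W_h\,q(B_{\tau_1},\dots,B_{\tau_k})]$ with $q(0)$.

In the product of kernels that defines $q$, write the $j$th kernel as its value at $x_j=0$ plus a difference. By (2.1), the difference has norm at most $H'\omega(x_j)$, where $H'=\max(H,2)$. Multiplying out gives
$$q(x)=q(0)+\sum_{\emptyset\ne J\subset\{1,\dots,k\}}q_J(x_J),\qquad|q_J(x_J)|\le\prod_{j\in J}H'\omega(x_j).$$
Let $e(\mathbf t)$ denote the integrand in (3.1). Since $EW_h=1$, the two quantities differ by at most $\sum_{J\ne\emptyset}H'^{|J|}e(\boldsymbol\tau_J)$.

By predictability, $\tau_j$ depends on the epochs only through $t_1,\dots,t_j$, and it increases in $t_j$ at rate at least $c_0^2$. Changing variables one at a time shows that the image of $d\mathbf t$ is at most $c_0^{-2k}\,d\boldsymbol\tau$ on $\Delta_k$. With $\Lambda'=\Lambda(d+1)c_0^{-2}$, we obtain
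$$|E^0[WY]-\tilde EY|\le\sum_k\Lambda'^k\int_{\Delta_k}\sum_{J\ne\emptyset}H'^{|J|}e(\boldsymbol\tau_J)\,d\boldsymbol\tau=e^{\Lambda'}\sum_{j\ge1}(\Lambda'H')^j\int_{\Delta_j}e(\boldsymbol\tau)\,d\boldsymbol\tau.$$
Theorem 1 and Lemma 1 now bound the mean absolute error by
$$Ch^{s/2-\eta}+Cn^{-1/2+\eta}h^{-3/4-\eta}.$$
Take $h=n^{-2/(2s+3)}$. Since $\eta$ is arbitrary, this proves the upper bound.

For the lower bound, use test biologies with constant $L_0$ and no marks from stream 1. Then $\sigma$ and $\tilde\mu$ are deterministic on $[0,1/2]$. In the first biology the coin is fair.

Let $\varphi$ be smooth with compact support and $\varphi''(0)=1$. In the second biology, if the first epoch $t$ of stream 2 is at most $1/2$, the coin is tossed at that time with success probability
$$\tfrac12+c\,e^{\lambda t}\sigma_t^2\,\epsilon^s\varphi''(X_t/\epsilon).$$
Otherwise it is fair. Only the result of the toss is stored, so (2.1) holds for small $c$, uniformly in $\epsilon\le1$. We have
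$$p'-p=c\lambda\epsilon^s\int_0^{1/2}\varphi''(X_t/\epsilon)\,\sigma_t^2\,dt.$$
In the trial $X=0$, so the two targets differ by at least $c\epsilon^s$.

Under $P$, Itô's formula shows that the integral equals
$$2\epsilon^2\big(\varphi(X_{1/2}/\epsilon)-\varphi(0)\big)-2\epsilon\int_0^{1/2}\varphi'(X_t/\epsilon)\,dX_t.$$
By Tanaka's formula, the local times of $X$ have uniformly bounded means. The occupation formula therefore gives $E\int_0^{1/2}\varphi'(X_t/\epsilon)^2\,dt\le C\epsilon$. Hence $E(p'-p)^2\le C\epsilon^{2s+3}$. Take $\epsilon=n^{-1/(2s+3)}$. ∎

**Remark 1.** Positive averaging cannot give such a rate. Take the test biology with $p=\frac12+c\int_0^{1/2}\omega(X_t)\,dt$, and cut $[0,1/2]$ into $M$ equal blocks. Whatever the past, a block contributes at least $cM^{-1-s/2}$ to the integral with probability at least $c$. So the integral is below $c'M^{-s/2}$ with probability at most $e^{-c'M}$.

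Let $M$ be a large multiple of $\log n$. With probability tending to one, each of the $n$ patients then has a risk, given the dose up to time $1/2$, that exceeds $\tilde ED$ by at least $c(\log n)^{-s/2}$. No convex combination of these risks comes closer.

## 4. Randomized trials with a different volatility

We now drop the continuity assumption (2.1). In this section, $\sigma$ and $\tilde\sigma$ are constant between the observed events, and
$$|\tilde\sigma_t^2/\sigma_t^2-1|\le1-c_1 \tag{4.1}$$
for some $c_1>0$. The trial may thus reduce the volatility by any fixed factor.

### 4.1. A decomposition of Brownian motion

For a kernel $f$ on $\mathbb R^2$ and a finitely supported signed measure $\nu$, write $f(\nu)=\iint f\,d\nu\,d\nu$. For $\ell,j\in\mathbb Z$ put
$$f_{\ell j}(u,v)=2^{-\ell}f(2^\ell u-j,\,2^\ell v-j).$$
Let $\gamma(u,v)=-|u-v|/2$. If $\nu$ has total mass zero, then $\gamma(\nu)$ is the variance of $\int B\,d\nu$.

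**Lemma 2.** *For every $\varepsilon>0$ there are $b>1$ and kernels $g$ and $\alpha$ with the following properties.*

1. *$g(u,v)=0$ unless $|u|,|v|\le b$ and $|u-v|\ge1/b$.*
2. *$\sum_{\ell,j}g_{\ell j}=\gamma$.*
3. *$\sum_{\ell,j}\alpha_{\ell j}(\nu)\le(1+\varepsilon)\gamma(\nu)$ whenever $\nu$ has total mass zero.*
4. *$\alpha=\sum_re_r\otimes e_r$ and $g=\sum_r\lambda_r\,e_r\otimes e_r$ for some functions $e_r$ and numbers $\lambda_r$ with $|\lambda_r|\le1$ and $\sum_r\lambda_r^2<\infty$.*

*Proof.* We use the Fourier transform $\hat f(\xi)=\int f(u)e^{-i\xi u}\,du$. A stationary kernel $f(u-v)$ has $f(\nu)=(2\pi)^{-1}\int\hat f\,|\hat\nu|^2$. When $\nu$ has mass zero, $\gamma(\nu)=(2\pi)^{-1}\int\xi^{-2}|\hat\nu|^2$. For a function $\psi$ of the frequency, put
$$\Sigma(\psi)=\sup_\xi\sum_\ell(2^{-\ell}\xi)^2|\psi(2^{-\ell}\xi)|\le C\sup_\xi(1+\xi^2)^2|\psi(\xi)|. \tag{4.2}$$

We first separate the scales. Let $\zeta$ be even and smooth, with compact support, and equal to $1$ near zero. Put $\chi(u)=-|u|\zeta(u)/2$ and $F(\xi)=\xi^2\hat\chi(\xi)$. Then $F(\xi)=O(\xi^2)$ at zero. Also $F-1$ is a Schwartz function, because $-\chi''$ is a unit point mass plus a smooth function of compact support.

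Replace $\zeta$ by $(\log M)^{-1}\int_{1/M}^1\zeta(\cdot/z)\,dz/z$, which is a cutoff of the same kind. This replaces $F$ by a function whose derivative is
$$\frac{F(\xi)-F(\xi/M)}{\xi\log M}.$$
Its total variation on $(0,\infty)$ is at most
$$1+\frac2{\log M}\int_0^\infty|F(\xi)-I(\xi\ge1)|\,\frac{d\xi}\xi.$$
We may therefore assume that $F$ has total variation at most $1+\varepsilon/3$ on $(0,\infty)$.

The function $\chi_1(u)=\chi(u)-\chi(2u)/2$ is smooth, has compact support and vanishes near zero. It satisfies $\xi^2\hat\chi_1(\xi)=F(\xi)-F(\xi/2)$. Hence
$$\sum_\ell2^{-\ell}\chi_1(2^\ell u)=-|u|/2,\qquad\Sigma(\hat\chi_1)\le1+\varepsilon/3.$$

We next separate the locations. Let $\phi\ge0$ be even and smooth, with compact support and $\int\phi^2=1$. Dilate it, preserving $\int\phi^2$, until $\Phi=\phi*\phi$ is positive on the support of $\chi_1$. Put $f=\chi_1/\Phi$, and define $f_+$ by $\hat f_+=|\hat f|$. With $\vartheta(u,v)=\int_0^1\phi(u-y)\phi(v-y)\,dy$, define
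$$g(u,v)=\vartheta(u,v)f(u-v),\qquad\alpha^1(u,v)=\vartheta(u,v)f_+(u-v).$$
Then $|g(\nu)|\le\alpha^1(\nu)$ for all $\nu$. Property 1 holds for some $b$. Property 2 holds because $\sum_j\vartheta(u-j,v-j)=\Phi(u-v)$.

The integer translates of $\alpha^1$ sum to a stationary kernel with Fourier transform $|\hat f|*\hat\Phi/2\pi$. As the dilation increases, $f\to\chi_1$ in the Schwartz space, and $\hat\Phi/2\pi$ is an approximate identity with rapidly decreasing tails. So this transform tends to $|\hat\chi_1|$ in the norm on the right of (4.2). For a sufficiently large dilation, $\alpha^1$ has property 3 with $2\varepsilon/3$ in place of $\varepsilon$.

Finally, we add a small term to obtain property 4. Let $\phi_2$ be even and smooth, with compact support, and equal to $1$ on $[-b-2,b+2]$. Let $\hat f_2=(1+\xi^2)^{-2}$ and
$$\alpha^2(u,v)=f_2(u-v)\int_0^1\phi_2(u-y)\phi_2(v-y)\,dy.$$
The integer translates of $\alpha^2$ sum to a stationary kernel whose transform is at most $C(1+\xi^2)^{-2}$. By (4.2), $\alpha=\alpha^1+\varepsilon'\alpha^2$ has property 3 for small $\varepsilon'>0$.

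Let $\mathcal H$ be the reproducing kernel Hilbert space of $\alpha$. Suppose that $e$ lies in the Sobolev space $H^2$ and is supported in $[-b-1,b+1]$. Then $e=e\,\phi_2(\cdot-y)$ for $y\in[0,1]$, so Parseval's identity gives
$$\Big|\int e\,d\nu\Big|^2\le C\|e\|_{H^2}^2\,\alpha^2(\nu).$$
Hence $e\in\mathcal H$, with $\|e\|_{\mathcal H}\le C\|e\|_{H^2}$.

Expand the smooth kernel $g$ in a double Fourier series on $[-b-1,b+1]^2$, and multiply by a smooth cutoff in each variable. The series converges absolutely in $\mathcal H\otimes\mathcal H$. So $g$ defines a symmetric Hilbert–Schmidt operator on $\mathcal H$. Its norm is at most $1$, since $|g(\nu)|\le\alpha(\nu)$. An orthonormal eigenbasis gives property 4. ∎

### 4.2. Existence of the weights

**Theorem 3.** *Assume (4.1). For each $h\in(0,1]$ there is a weight $W$, not depending on the biology, such that*
$$E^0W^2\le Ch^{-1-\eta},\qquad|E^0[WY]-\tilde EY|\le Ch^{1-\eta}$$
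*for every biology in $\mathcal B$ and every*
$$Y=\int_0^1f(t,A_t,L)\,dt,\qquad|f|\le1. \tag{4.3}$$

*Proof.* We change the volatility by many local changes of measure, and keep only those combinations that the biology is likely to notice.

*Step 1: local changes of measure.* Apply Lemma 2 with $\varepsilon=c_1$. Fix a path $l$. Its events cut $[0,1]$ into closed intervals, numbered $i=0,1,\dots$. On the $i$th interval the volatilities are constants $\sigma_i$ and $\tilde\sigma_i$. Put $\delta_i=\tilde\sigma_i^2/\sigma_i^2-1$.

On an auxiliary space, take independent centred Gaussian processes indexed by $z=(i,\ell,j)$, with covariances $\alpha_{\ell j}/(1+c_1)$. By property 3, we can add one more independent Gaussian process for each $i$ so that the increments of all the processes with that $i$ sum to Brownian increments. Multiply these by $\sigma_i$ and use them on the $i$th interval. The continuous version of the result is a process $X$ with law $G_l$.

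By property 4, component $z$ is a series in independent standard normal coefficients. Change the variance of its $r$th coefficient to $1+(1+c_1)\delta_i\lambda_r$. This adds $\delta_ig_{\ell j}$ to its covariance. Since $(1+c_1)|\delta_i|\le1-c_1^2$, the change has a likelihood ratio $\rho_z$ with
$$E\rho_z^2=\prod_r\big(1-(1+c_1)^2\delta_i^2\lambda_r^2\big)^{-1/2}\le C.$$
The $\rho_z$ are independent and have mean one.

For a finite index set $I$, weighting by $\prod_{z\in I}\rho_z$ keeps $X$ centred Gaussian, and its increments on different intervals remain independent. If $\nu$ has mass zero and is supported in the $i$th interval, the variance of $\int X\,d\nu$ becomes
$$\sigma_i^2\Big(\gamma(\nu)+\delta_i\sum_{(\ell,j):\,(i,\ell,j)\in I}g_{\ell j}(\nu)\Big). \tag{4.4}$$

*Step 2: the changes that can be noticed.* A *configuration* is a tuple $0=t_0<t_1<\dots<t_k<t_{k+1}=1$ in which some interior points are designated as observed events. These points define numbered intervals as above. Let $d_r=t_{r+1}-t_r$ be the gaps.

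Call $(i,\ell,j)$ *$b$-active* if the $i$th interval contains points $t_p<t_{p'}$ of the configuration with
$$|2^\ell t_p-j|\le b,\qquad|2^\ell t_{p'}-j|\le b,\qquad2^\ell(t_{p'}-t_p)\ge1/b.$$
Let $\mathcal A_b$ be the set of such indices. We claim that
$$|\mathcal A_b|\le4b^2(2b+1)(k+1). \tag{4.5}$$
For each active index, choose one such pair and charge $b2^\ell d_r$ to every gap between its two points. The charges from one index total at least $1$. A given gap is charged for only one $i$, only at levels with $2^\ell d_r\le2b$, and by at most $2b+1$ values of $j$ at each level. Summing the geometric series over $\ell$ proves (4.5).

Call a configuration *good* if $\prod_{r=0}^kd_r\ge h$. Let $\mathcal D$ consist of all subsets of the sets $\mathcal A_b$ of good configurations. Define
$$W=E\Big(\sum_{I\in\mathcal D}\ \prod_{z\in I}(\rho_z-1)\;\Big|\;X\Big), \tag{4.6}$$
where $\rho_z=1$ if $l$ has no $i$th interval. Step 4 shows that $\mathcal D$ is finite. So $W$ is a finite linear combination of likelihood ratios of Gaussian measures, and it can be chosen jointly measurable in $(X,l)$.

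*Step 3: bias.* Consider a configuration whose observed events are those of $l$. Let $F$ be a function of $X$ at its points, with $|F|\le1$.

By property 1 and (4.4), $E[F\prod_{z\in I}\rho_z]$ depends on $I$ only through $I\cap\mathcal A_b$. Therefore $E[F\prod_{z\in I}(\rho_z-1)]=0$ unless $I\subset\mathcal A_b$. Since $E|\rho_z-1|\le2$, it follows that
$$|E[WF]|\le3^{|\mathcal A_b|}\le C^{k+1}.$$
If the configuration is good, every subset of $\mathcal A_b$ occurs in (4.6). Then
$$E[WF]=E\Big[F\prod_{z\in\mathcal A_b}\rho_z\Big].$$
For $I=\mathcal A_b$ and $\nu$ supported on the configuration, property 2 shows that (4.4) equals $\tilde\sigma_i^2\gamma(\nu)$. So $E[WF]$ is exactly the mean of $F$ under the trial volatility.

Apply this in (2.2) to the configuration formed by the epochs and the time $t$ in (4.3). Only configurations that are not good contribute to the bias. By Markov's inequality and Dirichlet's integral, the bias is at most
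$$\sum_kC^{k+1}\int_{\Delta_k}I\Big(\prod_rd_r<h\Big)d\mathbf t\le h^{1-\eta}\sum_k\frac{(C\,\Gamma(\eta))^{k+1}}{\Gamma((k+1)\eta)}\le Ch^{1-\eta}.$$

*Step 4: variance.* The products in (4.6) are orthogonal. So for each $l$, the second moment of $W$ under $G_l$ is at most $\sum_{I\in\mathcal D}C^{|I|}$. By (2.2), it suffices to bound this sum.

Define $\ell_r\ge0$ by $2^{-\ell_r-1}<d_r\le2^{-\ell_r}$. The *pattern* of a configuration consists of $k$, the set of subscripts of its observed events, and the integers $\ell_r$ and $\lfloor2^{\ell_r}t_r\rfloor$ for $0\le r\le k$.

If $\mathbf t$ and $\mathbf t'$ have the same pattern, their gaps agree within a factor $2$, and $|t_r-t_r'|\le2d_r'$. Hence $\mathcal A_b(\mathbf t')\subset\mathcal A_{9b}(\mathbf t)$. By (4.5), all configurations of one pattern together contribute at most $C^{k+1}$ to the sum.

Put $M=\log_2(1/h)$. A good configuration has $\sum_r\ell_r\le M$. Since its gaps sum to one, it also has $(k+1)^{k+1}\le1/h$, so $k=o(M)$ uniformly as $h\to0$. The number of possible sequences $(\ell_0,\dots,\ell_k)$, which is at most $\binom{\lfloor M\rfloor+k+1}{k+1}$ for each $k$, is therefore $e^{o(M)}$ in total. Each sequence belongs to at most $2^k\prod_r2^{\ell_r}\le2^k/h$ patterns. Thus the sum is at most $e^{o(M)}/h$. ∎

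### 4.3. The minimax rate

**Theorem 4.** *Assume (4.1), and use the weight of Theorem 3 with $h=n^{-1/3}$. For every $Y$ of the form (4.3),*
$$\sup_{\mathcal B}E|\hat\theta-\tilde EY|\le Cn^{-1/3+\eta}.$$
*Suppose that $\sigma\ne\tilde\sigma$ before the first observed event, for some baseline value $l_0$. Then every estimator $T_n$ satisfies*
$$\sup_{\mathcal B}E|T_n-\tilde ED|\ge cn^{-1/3}.$$

*Proof.* The upper bound follows from Theorem 3 and Lemma 1.

For the lower bound, let $w$ be a predictable functional of $L$ with $|w|\le1$. We keep $w$ general for use in Section 5. For small $h$, define
$$Z_h=\int_0^{1/2-2h}\!\!\int_h^{2h}w_t\cos\Big(\frac{A_{t+r}-A_t}{\sqrt r}\Big)dr\,dt,\qquad z_h=h\int_0^{1/2-2h}w_t\,e^{-\sigma_t^2/2}\,dt.$$
We claim that, under $P$,
$$E(Z_h-z_h)^2\le Ch^3. \tag{4.7}$$

Replace $A_{t+r}-A_t$ by $\sigma_t(B_{t+r}-B_t)$. This changes the cosine by at most $C\sqrt h$, unless an observed event falls in $[t,t+2h]$. So $Z_h$ changes by at most $Ch^{3/2}$ plus $Ch^2$ times the number of epochs.

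After the replacement, the integral over $r$ is bounded by $h$, and its conditional mean given the history at time $t$ is $hw_te^{-\sigma_t^2/2}$. The centred integrals are uncorrelated at lags greater than $2h$. This proves (4.7).

Now take test biologies with $L_0=l_0$, no marks from stream 1, and $w=1$. Let the state store the first two epochs $t<t'$ of stream 2 and the doses at these times. The pair $(t,t')$ has density $\lambda^2e^{-\lambda t'}$. If $t\le1/2-2h$ and $h\le t'-t\le2h$, give the coin the success probability
$$\tfrac12+c\,e^{\lambda t'}w_t\cos\Big(\frac{A_{t'}-A_t}{\sqrt{t'-t}}\Big)\qquad\text{or}\qquad\tfrac12+c\,e^{\lambda t'}w_t\,e^{-\sigma_t^2/2} \tag{4.8}$$
in the first and second biology, respectively. Otherwise the coin is fair.

Then $p-p'=c\lambda^2(Z_h-z_h)$, so $E(p-p')^2\le Ch^3$. The proof of (4.7), applied to the trial, gives
$$\tilde E(Z_h-z_h)=\tfrac h2\big(e^{-\tilde\sigma^2/2}-e^{-\sigma^2/2}\big)+O(h^{3/2}).$$
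The two targets therefore differ by at least $ch$. Take $h=cn^{-1/3}$. ∎

## 5. Weighted regression

One might hope that a parametric marginal structural model restores the rate $n^{-1/2}$. We now show that it does not.

Let $\psi$ be continuous and non-constant, with $|\psi|\le1$. Define the cumulative exposure of a dose path $a$ by
$$C(a)=\int_0^{1/2}\psi(a_t)\,dt.$$
Let $\mathcal M\subset\mathcal B$ be the class of biologies for which the risk of the event, when any fixed continuous dose path $a$ is imposed, has the form
$$\beta^0+\beta^1C(a). \tag{5.1}$$

We still assume that $\sigma$ is constant between observed events. Let stream 1 produce marks that are uniform on $\{2,\dots,d\}$, or no marks if $d=1$. We call the volatility *confounded* if, for some law of $L_0$, the variable $\sigma_t(L)$ then has positive variance for a set of $t\in[0,1/2]$ of positive measure. It is enough, for example, that the initial volatility depends on a binary baseline covariate.

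**Theorem 5.** *There is an estimator with*
$$\sup_{\mathcal M}E|\hat\beta^1-\beta^1|\le Cn^{-1/3+\eta}.$$
*If the volatility is confounded, then every estimator $T_n$ satisfies*
$$\sup_{\mathcal M}E|T_n-\beta^1|\ge cn^{-1/3},$$
*even when $\mu$ and $\sigma$ are known.*

*Proof.* Choose the trial with $\tilde\mu=0$ and $\tilde\sigma=c_0$, for which (4.1) holds. Its dose is a Brownian motion generated independently of the patient. Hence $\tilde E(D\mid A)=\beta^0+\beta^1C(A)$, and
$$\beta^1=\frac{\tilde E\big[D\,(C(A)-\tilde EC(A))\big]}{\tilde E\,(C(A)-\tilde EC(A))^2}.$$
The moments of $C(A)$ are known, and the denominator is positive because Wiener measure has full support. The numerator is the mean of a variable of the form (4.3). So the upper bound follows from Theorem 4.

For the lower bound, use test biologies with the law of $L$ from the definition of confounding, and put
$$w_t=e^{-\sigma_t^2/2}-Ee^{-\sigma_t^2/2}.$$
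Let $t''$ be the first epoch of stream 3. Multiply both perturbations in (4.8) by $e^{\lambda t''}\psi(A_{t''})I(t''\le1/2)$, with $c$ small. This gives
$$p=\tfrac12+c\lambda^3Z_h\,C(A),\qquad p'=\tfrac12+c\lambda^3z_h\,C(A).$$
By (4.7), $E(p-p')^2\le Ch^3$.

Now impose a fixed dose path and average over $L$, whose law on $[0,1/2]$ does not depend on the dose. Since $Ew_t=0$, the mean of $Z_h$ is zero for every dose path. The mean of $z_h$ is
$$h\int_0^{1/2-2h}\operatorname{Var}\big(e^{-\sigma_t^2/2}\big)\,dt\ge ch$$
for small $h$. So both biologies satisfy (5.1) exactly, the first with $\beta^1=0$ and the second with $\beta^1\ge ch$. Take $h=cn^{-1/3}$. ∎

**Remark 2.** If $\sigma$ is deterministic, we can take $\tilde\sigma=\sigma$ and $W=1$. This is Girsanov weighting in the sense of [11], and it gives the rate $n^{-1/2}$ however the bounded drift depends on the history. Confounding of the drift affects only the constant, while confounding of the volatility changes the exponent.

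## 6. Concluding remarks

Absolute continuity is what weighting requires if it is to reproduce every functional of the dose path. A patient who evolves by jumps responds to a much smaller class of functionals. For this class, singular trials can be estimated at the rates $n^{-s/(2s+3)}$ and $n^{-1/3}$, up to a factor $n^{o(1)}$, and no faster.

The volatility needs no model in either construction, since it can be read from the quadratic variation of each dose path. The drift must be known, or estimated at a parametric rate as in Lemma 1. Nothing about the biology is estimated.

The results have limits. We have determined the exponents, but not the factor $n^{o(1)}$, and the constants in our constructions are large. We have assumed that the dose is recorded continuously and that there is no censoring. We have not treated a volatility that depends on the dose itself, Hölder exponents above one, or hidden states that respond to the dose continuously, as in pharmacokinetic differential equations. Finding the exponents in these cases remains open.
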